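# A SHORT PROOF OF THE CONVEX REFORMULATION OF DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINTS UNDER GENERAL MOMENTS INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Huang and Xiao reformulated a single affine chance constraint, with mean and covariance ranging independently over convex compact sets, as a convex system involving two support functions. We give a short self-contained proof. One direction is a single chain of inequalities, and the other tests the constraint on an explicit random vector. No duality, computation of the worst case probability, or case distinction is needed. The statement requires two corrections: an auxiliary variable must be nonnegative, and the largest variance must be attained at a positive semidefinite matrix. The latter can always be arranged without changing the admissible distributions. Examples show that neither correction can be omitted.

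## 1. Introduction.

In a distributionally robust chance constrained problem (DRCCP), a random inequality must hold with probability at least $1-\varepsilon$ under every distribution in an information set. For an affine inequality with known mean and covariance, El Ghaoui, Oks and Oustry [5] and Calafiore and El Ghaoui [1] showed that this is a second order cone constraint. The underlying probability bounds go back to Cantelli [2] and to Marshall and Olkin [8]. Uncertain moments were already considered in [5].

Ding, Huang and Xiao [4, Theorem 2.2] gave a convex reformulation for general convex compact sets of means and covariances. Their proof uses Isii's strong duality theorem [6], a theorem of the alternative, a nonlinear change of dual variables, and an interchange of a supremum and an infimum.

The shortest earlier route that we know avoids duality. It reduces the problem to one dimension by the projection property of Popescu [10], reproved by Yu et al. [11]. It then computes the worst case probability by the sharp form of Cantelli's inequality and optimizes over the moments. Zhang, Jiang and Shen [12, Section 3.2] follow this scheme for ellipsoidal moment information. Nguyen et al. [9] use a related two-layer decomposition for more general risk measures.

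That route still establishes more than the theorem needs. It lifts every scalar distribution with the right moments, and it finds the worst case probability at every threshold. The purpose of this paper is to dispense with both results. We estimate the expected violation in terms of its probability $p$, which leads directly to the constraints of [4]. For the converse we use a rotated vector of independent two-point variables.

The ingredients are classical. The covariance estimate that we use appears in Li and Prokhorov [7, Lemma 3], who credit de la Peña et al. [3]. The two-point law is the usual extremal law for Cantelli's inequality, and our rotation is an instance of the projection property. What we contribute is their combination into a direct proof, which invokes none of the cited results.

Section 2 contains the theorem and its proof, two examples, and an application to the worst case VaR. Section 3 concludes. Theorems 3.1 and 4.2 of [4] concern other information sets and are not treated here.

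## 2. DRCCP under general mean and covariance information.

Let $0<\varepsilon<1$ and $c\in\mathbb R^n$. Let $\chi\subset\mathbb R^n$ be convex and compact, and let $w_0:\mathbb R^n\to\mathbb R$ and $w:\mathbb R^n\to\mathbb R^k$ be affine. The problem is

$$
\min\ c^Tx\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathcal P_1}\mathbb P\big(w_0(x)+w(x)^T\xi\le 0\big)\ge 1-\varepsilon,\quad x\in\chi. \tag{1}
$$

Here $\mathcal P_1$ consists of all distributions on $\mathbb R^k$ with finite second moments whose mean and covariance matrix lie, respectively, in

$$
\mathcal U_\mu=\mu_0+A\,\mathcal U_1,\qquad \mathcal U_\Sigma=\Sigma_0+\mathcal U_2 .
$$

With $\mathcal S^k$ denoting the symmetric $k\times k$ matrices, the data are $\mu_0\in\mathbb R^k$, matrices $A,\Sigma_0\in\mathcal S^k$ with $\Sigma_0\succeq0$, and convex compact sets $\mathcal U_1\subset\mathbb R^k$ and $\mathcal U_2\subset\mathcal S^k$ containing $0$.

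Write $\delta^*(y|\mathcal U)=\max_{u\in\mathcal U}\langle y,u\rangle$ for the support function, using the trace inner product for matrices. Put $\kappa=\sqrt{(1-\varepsilon)/\varepsilon}$ and

$$
\begin{aligned}
m(x)&=\max_{\mu\in\mathcal U_\mu}\big(w_0(x)+w(x)^T\mu\big)=w_0(x)+w(x)^T\mu_0+\delta^*(Aw(x)|\mathcal U_1),\\
q(x)&=\max_{\Sigma\in\mathcal U_\Sigma}w(x)^T\Sigma w(x)=w(x)^T\Sigma_0w(x)+\delta^*(w(x)w(x)^T|\mathcal U_2).
\end{aligned}\tag{2}
$$

We use the following condition.

**(C)** For every $x\in\chi$, the maximum defining $q(x)$ is attained at a positive semidefinite matrix.

Condition (C) holds whenever $\mathcal U_\Sigma$ consists of covariance matrices, as the proof in [4] tacitly assumes. It excludes no information set. Indeed, replacing $\mathcal U_2$ by $\{\Xi\in\mathcal U_2:\Sigma_0+\Xi\succeq0\}$ ensures (C) and preserves both $\mathcal P_1$ and the assumptions above.

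**Theorem 2.1** ([4, Theorem 2.2], with (C) and $v\ge0$ added). *Under (C), a point $x$ is feasible for (1) if and only if there are $s,v\in\mathbb R$ such that $(x,s,v)$ is feasible for*

$$
\begin{aligned}
\min_{x,s,v}\quad & c^Tx\\
\text{s.t.}\quad & w_0(x)+w(x)^T\mu_0+\delta^*(Aw(x)|\mathcal U_1)+\frac{1-\varepsilon}{\varepsilon}\,s+v\le0,\\
& 4sv\ge w(x)^T\Sigma_0w(x)+\delta^*(w(x)w(x)^T|\mathcal U_2),\\
& s\ge0,\quad v\ge0,\quad x\in\chi .
\end{aligned}\tag{3}
$$

*Moreover, the feasible set of (3) is convex.*

**Proof.** Fix $x\in\chi$, drop it from the notation, and let $L=w_0+w^T\xi$. By (2), the constraints of (3) read

$$
m+\kappa^2s+v\le0,\qquad 4sv\ge q,\qquad s,v\ge0. \tag{4}
$$

*Sufficiency.* Let (4) hold, and suppose that some $\mathbb P\in\mathcal P_1$ gives the event $B=\{L>0\}$ probability $p>\varepsilon$. Then $\mathbb E L\le m$, $\operatorname{Var}L\le q\le4sv$, and $1-p\le\kappa^2p$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give the contradiction

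$$
\begin{aligned}
0<\mathbb E[L1_B]&=p\,\mathbb EL+\operatorname{Cov}(L,1_B)\le pm+\sqrt{4sv\,p(1-p)}\\
&\le pm+(1-p)s+pv\le p\,(m+\kappa^2s+v)\le0 .
\end{aligned}
$$

*Necessity.* Let $x$ be feasible for (1), and let $\mu$ and $\Sigma\succeq0$ attain the maxima in (2). The vector $\Sigma^{1/2}w$ has length $\sqrt q$, so it equals $\sqrt q\,Qe_1$ for some orthogonal matrix $Q$, where $e_1=(1,0,\dots,0)^T$.

For $p\in(\varepsilon,1)$, let $Z\in\mathbb R^k$ have independent coordinates, each equal to $\sqrt{(1-p)/p}$ with probability $p$ and to $-\sqrt{p/(1-p)}$ otherwise. Then $Z$ has mean $0$ and covariance $I$. Hence

$$
\xi=\mu+\Sigma^{1/2}QZ
$$

has mean $\mu$ and covariance $\Sigma$, so its distribution belongs to $\mathcal P_1$. For this vector, $L=m+\sqrt q\,Z_1$ takes the value $m+\sqrt{q(1-p)/p}$ with probability at least $p>\varepsilon$. By (1), that value is not positive. Letting $p\downarrow\varepsilon$ gives

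$$
m+\kappa\sqrt q\le0, \tag{5}
$$

so (4) holds with $s=\sqrt q/(2\kappa)$ and $v=\kappa\sqrt q/2$.

*Convexity.* The function $m(x)$ is a maximum of affine functions, so the first constraint in (4) is convex. By (C), the remaining ones say that

$$
\big\|\big(\Sigma^{1/2}w(x),\ s-v\big)\big\|_2\le s+v\qquad\text{for all }\Sigma\in\mathcal U_\Sigma\text{ with }\Sigma\succeq0 .
$$

Each of these constraints is convex in $(x,s,v)$. $\square$

**Remark 2.1.** For fixed $x\in\chi$, the proof shows that the chance constraint implies (5), that (5) makes (4) solvable, and that (4) implies the chance constraint. The three conditions are therefore equivalent. When $\mathcal U_1=\{0\}$ and $\mathcal U_2=\{0\}$, inequality (5) is the cone constraint of [1, 5].

**Remark 2.2.** The route through projection and Cantelli's inequality passes through the following formula, in which $L$ ranges over all variables with mean $a$ and variance $\sigma^2$:

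$$
\sup\mathbb P(L>0)=
\begin{cases}
\sigma^2/(\sigma^2+a^2),&a<0,\\
0,&a=\sigma=0,\\
1,&\text{otherwise}.
\end{cases}
$$

A self-contained proof along that route must establish the bound and its sharpness in each case, transfer it to $\mathbb R^k$, solve the resulting inequality for $a$, and convert the result to (4). The proof above needs no such formula. It never divides by a mean or a variance and never inverts a covariance matrix. Thus singular $\Sigma$, $w(x)=0$, $q(x)=0$ and both signs of $m(x)$ are all covered by the same lines.

### 2.1. Examples.

The program printed in [4] omits $v\ge0$. This makes no difference when $q(x)>0$, since $4sv\ge q(x)$ and $s\ge0$ then force $v>0$. In that case Theorem 2.1 gives exactly the printed constraints. The next two examples show why $v\ge0$ and (C) are needed in general.

**Example 2.1.** Take $n=k=1$, $\chi=[-1,1]$, $w_0(x)=1$, $w(x)=x$, $\mu_0=0$, $\Sigma_0=1$ and $\mathcal U_1=\mathcal U_2=\{0\}$. Inequality (5) becomes $1+\kappa|x|\le0$, so (1) is infeasible. However, $(x,s,v)=(0,0,-1)$ satisfies every constraint of (3) except $v\ge0$.

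**Example 2.2.** Take $n=1$, $k=2$, $\chi=[0,2]$, $c=1$, $\varepsilon=1/2$, $w_0(x)=-x$ and $w(x)=e_1$. Let $\mu_0=0$, $\mathcal U_1=\{0\}$, $\Sigma_0=I$ and

$$
\mathcal U_2=\{\operatorname{diag}(t,-t):0\le t\le3\}.
$$

Only $t\le1$ yields a covariance matrix, so (C) fails. Remark 2.1, applied to the set restricted to $t\le1$, shows that (1) has optimal value $\sqrt2$. With the unrestricted set, the constraints (4) become $s+v\le x$, $sv\ge1$ and $s,v\ge0$, so (3) has optimal value $2$.

### 2.2. An application to the worst case VaR.

For a portfolio $x\in\mathbb R^k$ with random asset returns $\xi$, let

$$
V(x)=\min\Big\{\gamma:\ \inf_{\mathbb P\in\mathcal P_1}\mathbb P(-x^T\xi\le\gamma)\ge1-\varepsilon\Big\}.
$$

Suppose that $\max_{\Sigma\in\mathcal U_\Sigma}x^T\Sigma x$ is attained at a positive semidefinite matrix. Applying Remark 2.1 with $w_0=-\gamma$ and $w=-x$ gives

$$
V(x)=\sqrt{\frac{1-\varepsilon}{\varepsilon}}\sqrt{x^T\Sigma_0x+\delta^*(xx^T|\mathcal U_2)}+\delta^*(-Ax|\mathcal U_1)-\mu_0^Tx .
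$$

This is the closed form for the worst case VaR studied in [4, Section 2.2].

## 3. Conclusions.

With condition (C) and the constraint $v\ge0$ in place, the reformulation of Ding, Huang and Xiao follows from one covariance estimate and one explicit family of finitely supported distributions. The variables $s$ and $v$, which arise from duality in [4], enter here through the arithmetic–geometric mean inequality. The proof does not use the convexity of $\mathcal U_1$ and $\mathcal U_2$, so Theorem 2.1 also holds for nonconvex compact moment sets satisfying (C).
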